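\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Dmc}{\mathcal{D}}
\newcommand{\Cmc}{\mathcal{C}}
\newcommand{\Rmc}{\mathcal{R}}
\newcommand{\Bmc}{\mathcal{B}}
\newcommand{\Emc}{\mathcal{E}}
\newcommand{\Fmc}{\mathcal{F}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\fam}{\mathfrak{B}}
\newcommand{\pdb}{\Dmc^{\Cmc}_{\succ}}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\Int}{\mi{Int}}
\newcommand{\Lits}{\mi{Lits}}
\newcommand{\Facts}{\mi{Facts}}
\newcommand{\gain}{\mi{gain}}
\newcommand{\loss}{\mi{loss}}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\ptime}{\textup{P}}
\newcommand{\np}{\textup{NP}}
\newcommand{\conp}{\textup{coNP}}

\title{Completion-Optimal Repair Checking with Universal Constraints\\ Is coNP-Complete in Data Complexity}
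\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies optimal symmetric difference repairs of prioritized databases under universal constraints. Bienvenu and Bourgaux (KR 2023) determined the data complexity of repair checking and query answering in this setting with one exception: checking completion-optimality was only placed between \conp\ and $\Sigma^p_2$. We prove that it is \conp-complete. The upper bound rests on a characterization of completion-optimal repairs that mentions neither completions nor conflicts, and hardness persists for repairs known to be globally-optimal. We then refine the rest of the classification. If the constraints all have at most one head atom, or all have one body atom, then Pareto- and completion-optimal repairs can be checked in polynomial time and queried in \np\ or \conp. Every other class defined by bounds on the numbers of body and head atoms has the full data complexity of universal constraints. We also determine the combined complexity of repair checking and, for bounded arity, of query answering. As in the original framework, these results assume that the given priority relates only literals that share a conflict. We show that completion-optimal repair checking becomes $\Sigma^p_2$-complete in data complexity if this has to be verified, and $\Pi^p_2$-complete if the other pairs have to be discarded.
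\end{abstract}

\section{Introduction}

A database that violates its integrity constraints can still be queried through its \emph{repairs}, the consistent databases that differ minimally from it. One may ask for the answers that hold in all repairs, as in consistent query answering (CQA) \citep{ABC99}, in some repair \citep{BR13}, or in the intersection of the repairs \citep{LLRRS10}. For \emph{universal constraints}, a violation may be removed by inserting a fact as well as by deleting one, and minimality is measured by symmetric difference. Repair checking is then \conp-complete and CQA is $\Pi^p_2$-complete in data complexity \citep{SC10}.

To take the reliability of facts into account, \citet{SCM12} equip the database with a \emph{priority relation} between conflicting facts and define Pareto-, globally- and completion-optimal repairs; see \citet{Bou25} for a survey. The first two notions require that no better database exist. The third requires that the priority extend to a total one under which the repair is optimal. It can be checked in polynomial time for denial constraints \citep{SCM12} and for ontologies with tractable consistency checking \citep{BB20}.

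\citet{BB23} lifted the three notions to universal constraints and classified the data complexity of repair checking and of query answering under the three semantics. One case resisted. They proved that checking completion-optimality is \conp-hard and in $\Sigma^p_2$, and left its exact complexity open. The difficulty is that the definition quantifies existentially over completions, and that completions are defined from the conflicts, which can be large, exponentially many, and hard to recognize. To our knowledge the question has remained open. Recent implementations take the conflicts as input and guess a completion \citep{BBJM26}.

Our first contribution is to settle this question: \emph{completion-optimal repair checking is \conp-complete in data complexity}. We show that a repair is completion-optimal exactly when it has no \emph{collective improvement}, a small family of consistent databases in which whatever one member loses is outranked by something that some member gains. The lower bound holds even if the repair is known to be globally-optimal, whereas the earlier one came from the cost of testing whether the input is a repair at all.

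We next sharpen the remaining entries of the classification. For sets of Horn constraints (at most one head atom) and sets of linear constraints (one body atom), the Pareto and completion problems drop by one level of the polynomial hierarchy, without the conflicts being given. In every other class defined by bounding the numbers of body and head atoms, all lower bounds for universal constraints already hold. We also extend to optimal repairs the study of combined complexity that \citet{APS16} carried out for plain repairs. Repair checking is $\Pi^p_2$-complete, and query answering with bounded arity is complete for the third level of the hierarchy.

Our third contribution concerns the form of the input. The problems above take a prioritized database, so the priority is assumed to relate only literals that share a conflict. If this has to be verified, checking completion-optimality is $\Sigma^p_2$-complete in data complexity. If the offending pairs are to be ignored instead, it is $\Pi^p_2$-complete.

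The appendix gives complete proofs of all the theorems.

\section{Preliminaries}

We recall the framework of \citet{BB23}.

\subsubsection*{Databases and constraints}
A \emph{database} $\Dmc$ is a finite set of facts over a finite relational schema, and $\mathsf{dom}(\Dmc)$ is its set of constants. A \emph{(universal) constraint} is a universally quantified implication
\[
R_1(\mathbf t_1)\wedge\dots\wedge R_p(\mathbf t_p)\wedge\varepsilon\rightarrow P_1(\mathbf s_1)\vee\dots\vee P_n(\mathbf s_n)
\]
with $p\geq1$ \emph{body atoms} and $n\geq0$ \emph{head atoms}. Here $\varepsilon$ is a conjunction of inequalities, and all terms of the head and all variables of $\varepsilon$ occur in body atoms. It is a \emph{denial} constraint if $n=0$, \emph{Horn} if $n\leq1$, and \emph{linear} if $p=1$. Given a finite set $\Cmc$ of constraints, a database is \emph{consistent} if it satisfies $\Cmc$.

\subsubsection*{Repairs and conflicts}
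A \emph{$\Delta$-repair} of $\Dmc$ is a consistent database $\Rmc$ for which the symmetric difference $\Rmc\Delta\Dmc$ is inclusion-minimal. Let $\Facts_\Dmc$ be the set of facts over $\mathsf{dom}(\Dmc)$. Its subsets are the \emph{candidate repairs}. The set of \emph{literals} of $\Dmc$ is $\Lits_\Dmc=\Dmc\cup\{\neg\alpha\mid\alpha\in\Facts_\Dmc\setminus\Dmc\}$. We write $\Int(\Bmc)$ for the set of literals of $\Dmc$ that are true in $\Bmc$, that is, whose underlying fact is not in $\Bmc\Delta\Dmc$. A candidate repair $\Bmc$ is determined by $\Int(\Bmc)$.

If $\Bmc$ is consistent, then so is $\Bmc\cap\Facts_\Dmc$, because head terms occur in bodies, and both satisfy the same literals of $\Dmc$. It is therefore enough to consider candidate repairs in all that follows.

Call $L\subseteq\Lits_\Dmc$ \emph{satisfiable} if $L\subseteq\Int(\Bmc)$ for some consistent $\Bmc$. A consistent candidate repair $\Rmc$ is a $\Delta$-repair iff $\Int(\Rmc)$ is a maximal satisfiable set. A \emph{conflict} is a minimal unsatisfiable set. Two distinct literals are \emph{neighbors} if some conflict contains both.

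\subsubsection*{Optimal repairs}
A \emph{priority relation} is an acyclic relation $\succ$ on $\Lits_\Dmc$ that relates only neighbors, and $\pdb=(\Dmc,\Cmc,\succ)$ is then a \emph{prioritized database}. A \emph{completion} of $\succ$ is a priority relation that includes $\succ$ and orders every pair of neighbors. The transitive closure of $\succ$ is denoted $\succ^+$.

Relative to a consistent candidate repair $\Rmc$, let
\[
\gain(\Bmc)=\Int(\Bmc)\setminus\Int(\Rmc),\qquad \loss(\Bmc)=\Int(\Rmc)\setminus\Int(\Bmc).
\]
A consistent candidate repair $\Bmc\neq\Rmc$ is
\begin{itemize}
\item a \emph{Pareto improvement} of $\Rmc$ if some $\lambda\in\gain(\Bmc)$ satisfies $\lambda\succ\mu$ for all $\mu\in\loss(\Bmc)$;
\item a \emph{global improvement} of $\Rmc$ if for each $\mu\in\loss(\Bmc)$ some $\lambda\in\gain(\Bmc)$ satisfies $\lambda\succ\mu$.
\end{itemize}
A $\Delta$-repair is \emph{Pareto-optimal} or \emph{globally-optimal} if it has no improvement of the respective kind. It is \emph{completion-optimal} if it is globally-optimal for some completion of $\succ$. Writing $\mi{SRep}$ for the set of all $\Delta$-repairs, the resulting sets satisfy \citep{BB23}
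\[
\emptyset\neq\mi{CRep}(\pdb)\subseteq\mi{GRep}(\pdb)\subseteq\mi{PRep}(\pdb)\subseteq\mi{SRep}(\pdb).
\]

\subsubsection*{Query answering}
Queries are Boolean conjunctive queries, any candidate answer being already substituted. For $X\in\{S,P,G,C\}$, a query holds under \emph{X-brave}, \emph{X-CQA} or \emph{X-intersection} semantics if it is true, respectively, in some member of $\mi{XRep}(\pdb)$, in all members, or in their intersection.

\section{Collective Improvements for Universal Constraints}\label{sec:collective}

A failure of Pareto or global optimality is witnessed by one database. To refute completion-optimality, one seemingly needs an improvement for each completion. We show that a single small family of databases is enough.

\begin{definition}
Let $\Rmc$ be a consistent candidate repair for a prioritized database $\pdb$. A \emph{collective improvement} of $\Rmc$ is a non-empty set $\fam$ of consistent candidate repairs, all different from $\Rmc$, such that
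\[
\text{for every }\mu\in\bigcup_{\Bmc\in\fam}\loss(\Bmc)\text{ there is }\lambda\in\bigcup_{\Bmc\in\fam}\gain(\Bmc)\text{ with }\lambda\succ^+\mu .
\]
\end{definition}

This relaxes global improvements in two ways. Priorities may be chained, and a loss in one database may be paid for by a gain in another. In particular, the gained literals need not be jointly satisfiable.

\begin{theorem}\label{th:char}
A consistent candidate repair $\Rmc$ belongs to $\mi{CRep}(\pdb)$ iff it has no collective improvement. If it has one, then it has one with at most $|\Rmc\Delta\Dmc|$ members.
\end{theorem}
\begin{proof}[Proof Sketch]
Completion-optimality means that $\Lits_\Dmc$ can be listed, in an order compatible with $\succ$, so that each literal outside $\Int(\Rmc)$ is unsatisfiable together with the earlier literals of $\Int(\Rmc)$. Extend such a list as far as possible. If it gets stuck, every $\succ$-maximal unlisted literal is true in a consistent database that keeps all the listed literals of $\Int(\Rmc)$. These databases form a collective improvement. Conversely, no literal gained or lost in a collective improvement can be the first of these literals to be listed.
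\end{proof}

Building the list amounts to simulating the greedy repair procedure, which is how \citet{SCM12} and \citet{BB20} obtain their polynomial algorithms. With an \np\ oracle this would give a $\Delta^p_2$ bound. What Theorem~\ref{th:char} adds is that a dead end can be certified without verifying any step that leads to it. The same monotonicity underlies unfounded sets in logic programming \citep{VRS91} and the closure of \np\ under positive reductions \citep{Sel82}.

The bound on the number of members cannot be lowered, even for denial constraints with two atoms.

\begin{example}
Let $k\geq2$, take indices modulo $k$, and let $\Dmc=\{E(i,i+1),N(i)\mid 0\leq i<k\}$ with $E(i,i+1)\succ N(i+1)$. The constraints are
\[
E(x,y)\wedge N(x)\rightarrow\bot,\qquad E(x,y)\wedge N(y)\rightarrow\bot,\qquad E(x,y)\wedge E(x',y')\wedge x\neq x'\rightarrow\bot.
\]
The set $\Rmc$ of $N$-facts is a $\Delta$-repair. The $k$ databases $(\Rmc\setminus\{N(i),N(i+1)\})\cup\{E(i,i+1)\}$ form a collective improvement, so $\Rmc$ is not completion-optimal.

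In any collective improvement, some member gains a literal, necessarily some $E(i,i+1)$. That member loses $N(i)$, so some member gains $E(i-1,i)$. Hence all $k$ of the $E$-facts are gained. As no member can gain two of them, there are at least $k=|\Rmc\Delta\Dmc|$ members. In particular, $\Rmc$ is globally-optimal.
\end{example}

\section{Complexity Analysis}\label{sec:complexity}

\emph{X-repair checking} asks, for a prioritized database $\pdb$ and a candidate repair $\Rmc$, whether $\Rmc\in\mi{XRep}(\pdb)$. In this problem and in query answering, $\succ$ is given as a list of pairs and is assumed to be a priority relation. \emph{Data complexity} fixes the schema, the constraints and the query, and hardness means hardness for some such choice. \emph{Combined complexity} counts them as input. Table~\ref{tab} gives an overview.

\begin{table}[t]
\centering
\begin{tabular}{llcccc}
\toprule
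&&$S$&$P$&$C$&$G$\\
\midrule
Data, universal&Checking&\conp&\conp&\textbf{coNP}&\conp\\
&Brave&$\Sigma^p_2$&$\Sigma^p_2$&$\Sigma^p_2$&$\Sigma^p_2$\\
&CQA, intersection&$\Pi^p_2$&$\Pi^p_2$&$\Pi^p_2$&$\Pi^p_2$\\
\midrule
Data, all Horn&Checking&in \ptime&in \ptime&in \ptime&in \conp\\
or all linear&Brave&in \np&in \np&in \np&in $\Sigma^p_2$\\
&CQA, intersection&in \conp&in \conp&in \conp&in $\Pi^p_2$\\
\midrule
Combined, universal&Checking&$\Pi^p_2$&$\Pi^p_2$&$\Pi^p_2$&$\Pi^p_2$\\
&Brave$^\dagger$&$\Sigma^p_3$&$\Sigma^p_3$&$\Sigma^p_3$&$\Sigma^p_3$\\
&CQA, intersection$^\dagger$&$\Pi^p_3$&$\Pi^p_3$&$\Pi^p_3$&$\Pi^p_3$\\
\bottomrule
\end{tabular}
\caption{Complexity of repair checking and query answering. Entries without ``in'' are tight, and $\dagger$ marks bounded arity. The bold entry was open. The rest of the first block is due to \citet{SC10} and \citet{BB23}. Theorem~\ref{th:types} shows that this whole block already holds for constraints with at most three relational atoms.}
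\label{tab}
\end{table}

All our lower bounds start from the following set $\Cmc_3$ of constraints, in which each $\mathbf u_i$ is a pair of variables that stands for a propositional literal:
\begin{align*}
\tau_1&:\ \mi{Cl}(w,\mathbf u_1,\mathbf u_2,\mathbf u_3)\rightarrow\mi{Off}(w)\vee K_3(\mathbf u_1,\mathbf u_2,\mathbf u_3)\\
\tau_2&:\ K_3(\mathbf u_1,\mathbf u_2,\mathbf u_3)\rightarrow K_1(\mathbf u_1)\vee K_2(\mathbf u_2,\mathbf u_3)\\
\tau_3&:\ K_2(\mathbf u_2,\mathbf u_3)\rightarrow K_1(\mathbf u_2)\vee K_1(\mathbf u_3)\\
\tau_4&:\ K_1(x,y)\wedge K_1(x,y')\wedge y\neq y'\rightarrow\bot\\
\tau_5&:\ \mi{Sel}(x,y)\wedge\mi{Sel}(x,y')\wedge y\neq y'\rightarrow\bot\\
\tau_6&:\ \mi{Sel}(x,y)\wedge K_1(x,y')\wedge y\neq y'\rightarrow\bot\\
\tau_7&:\ \mi{Off}(w)\wedge K_1(x,y)\rightarrow\bot
\end{align*}
Clauses are stored as facts, as in the reductions of \citet{BB23}. An $\mi{Off}$-fact satisfies all clauses at once but erases the valuation. This is a dual form of the saturation technique of \citet{EG95}.

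We can now state the main result.

\begin{theorem}\label{th:main}
C-repair checking is \conp-complete in data complexity. It is \conp-hard for $\Cmc_3$ even if the candidate is guaranteed to be a globally-optimal $\Delta$-repair.
\end{theorem}
\begin{proof}[Proof Sketch]
By Theorem~\ref{th:char}, a consistent candidate that is not completion-optimal has a collective improvement of polynomial size, which can be verified in polynomial time. For hardness, we use a chain of two priorities. A satisfying valuation lets us gain its top literal and lose only its bottom literal, while no improvement can gain the middle one.
\end{proof}

We next ask which constraints are responsible for the bounds in the first block of Table~\ref{tab}. Let $T$ be a set of pairs $(p,n)$ with $p\geq1$ and $n\geq0$. The class $\UC[T]$ consists of the constraints that have at most $p$ body atoms and at most $n$ head atoms for some $(p,n)\in T$.

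\begin{theorem}\label{th:types}
The following holds in data complexity.
\begin{enumerate}
\item Suppose that $n\leq1$ for all $(p,n)\in T$, or that $p=1$ for all $(p,n)\in T$. For every finite $\Cmc\subseteq\UC[T]$ and $X\in\{S,P,C\}$, X-repair checking is in \ptime, X-brave query answering is in \np, and X-CQA and X-intersection query answering are in \conp.
\item Otherwise $\Cmc_3\subseteq\UC[T]$. For $\Cmc_3$ and $X\in\{S,P,G,C\}$, X-repair checking is \conp-complete, X-brave query answering is $\Sigma^p_2$-complete, and X-CQA and X-intersection query answering are $\Pi^p_2$-complete, already for ground atomic queries.
\end{enumerate}
\end{theorem}

Constraints with at most two relational atoms are Horn, so three atoms is the threshold. For plain $\Delta$-repairs, the bounds on checking and CQA under Horn constraints are due to \citet{SC10}. Our proof of point~1 adapts the algorithms of \citet{BB20} to sets of literals. \citet{BB23} obtain such bounds when all conflicts are part of the input, which does not cover point~1. Indeed, under their Horn constraints $R(x,y)\wedge A(x)\rightarrow A(y)$ and $A(x)\wedge B(x)\rightarrow\bot$, each simple path from an $A$-element to a $B$-element yields a conflict, so there may be exponentially many.

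When the arity is unbounded, $\Lits_\Dmc$ has exponential size, and an order on it can no longer be guessed in polynomial time. Collective improvements remain small, since their members can only lose literals that occur in $\succ$.

\begin{theorem}\label{th:combined}
Let $X\in\{S,P,G,C\}$. In combined complexity, X-repair checking is $\Pi^p_2$-complete. For every fixed bound of at least $7$ on the arity, X-brave query answering is $\Sigma^p_3$-complete, and X-CQA and X-intersection query answering are $\Pi^p_3$-complete. All lower bounds hold over a fixed schema.
\end{theorem}

The combined complexity of repair checking and CQA for $X=S$ goes back to \citet{APS16}. We include this case because a single reduction gives all the lower bounds.

\section{Checking Repairs without a Validated Priority}\label{sec:validation}

Suppose now that we receive an arbitrary acyclic relation $\rhd$ on $\Lits_\Dmc$. We may reject it unless it is a priority relation. We may also keep only its pairs of neighbors, as suggested by \citet{SCM12}. For fixed denial constraints both options take polynomial time. For universal constraints they lead to two further complexity classes.

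\begin{theorem}\label{th:validation}
Given a database $\Dmc$, a candidate repair $\Rmc$ and an acyclic relation $\rhd$ on $\Lits_\Dmc$, the following holds in data complexity.
\begin{enumerate}
\item Deciding whether $\rhd$ is a priority relation is $\Sigma^p_2$-complete. For $X\in\{P,G,C\}$, so is deciding whether $\rhd$ is a priority relation and $\Rmc\in\mi{XRep}(\Dmc^\Cmc_\rhd)$.
\item Deciding whether $\Rmc\in\mi{CRep}(\pdb)$, where $\succ$ is the restriction of $\rhd$ to pairs of neighbors, is $\Pi^p_2$-complete.
\end{enumerate}
\end{theorem}

Point~1 is a counterpart, for fixed constraints, of the result of \citet{Lib05} that membership of a clause in some minimal unsatisfiable subset is $\Sigma^p_2$-complete. It shows that the assumption on $\succ$ in Theorem~\ref{th:main} cannot be dropped unless the polynomial hierarchy collapses. The known \conp\ bounds for Pareto- and globally-optimal repairs depend on the same assumption.

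\section{Conclusion and Future Work}

We characterized completion-optimal repairs by the absence of collective improvements and deduced that checking them is \conp-complete in data complexity. This completes the classification of \citet{BB23}. Under universal constraints, the four repair checking problems have the same data complexity, and they also have the same combined complexity. Among the classes defined by numbers of atoms, only the Horn and the linear ones escape the general lower bounds.

Some questions remain. We give only upper bounds for linear constraints, and we do not treat the combined complexity of query answering with unbounded arity. On the practical side, Theorem~\ref{th:char} reduces the test for completion-optimality under fixed constraints to one call to a SAT solver. It would be interesting to compare this with encodings that first compute the conflicts.

\appendix

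\section{Proofs for Section \ref{sec:collective}}

Fix a prioritized database $\pdb$ and a consistent candidate repair $\Rmc$, and let $A=\Int(\Rmc)$. An \emph{$\Rmc$-sequence} is a list $\lambda_1,\dots,\lambda_m$ of distinct literals of $\Dmc$, possibly empty, such that for every $j$:
\begin{itemize}
\item[(i)] every $\mu$ with $\mu\succ\lambda_j$ is among $\lambda_1,\dots,\lambda_{j-1}$;
\item[(ii)] either $\lambda_j\in A$, or $(A\cap\{\lambda_1,\dots,\lambda_{j-1}\})\cup\{\lambda_j\}$ is unsatisfiable.
\end{itemize}
It is \emph{full} if it lists all of $\Lits_\Dmc$.

\begin{lemma}\label{lem:sound}
If there is a full $\Rmc$-sequence, then $\Rmc$ has no collective improvement.
\end{lemma}
\begin{proof}
Suppose that $\fam$ is one. Its members differ from $\Rmc$, so some literal is gained or lost by some member. Let $\lambda_j$ be the first such literal in the sequence. If $\lambda_j$ were lost, some gained literal $\lambda$ would satisfy $\lambda\succ^+\lambda_j$, and by (i) it would come earlier. Hence $\lambda_j\in\gain(\Bmc)$ for some $\Bmc\in\fam$, and $\lambda_j\notin A$. Since $\Bmc$ loses no earlier literal,
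\[
(A\cap\{\lambda_1,\dots,\lambda_{j-1}\})\cup\{\lambda_j\}\subseteq\Int(\Bmc).
\]
As $\Bmc$ is consistent, this contradicts (ii).
\end{proof}

The next lemma is the greedy description of completion-optimal repairs \citep{SCM12}. For universal constraints it is implicit in the $\Sigma^p_2$ procedure of \citet{BB23}. We prove it to keep the paper self-contained.

\begin{lemma}\label{lem:greedy}
$\Rmc\in\mi{CRep}(\pdb)$ iff there is a full $\Rmc$-sequence.
\end{lemma}
\begin{proof}
$(\Leftarrow)$ Given a full sequence, let $\lambda_i\succ'\lambda_j$ iff $i<j$ and the two literals are neighbors. This relation is acyclic, orders all pairs of neighbors, and includes $\succ$ by (i). It is thus a completion. The list is also a full $\Rmc$-sequence for $\succ'$, so by Lemma~\ref{lem:sound}, $\Rmc$ has no collective improvement for $\succ'$. In particular it has no global improvement for $\succ'$. A consistent candidate repair $\Bmc\neq\Rmc$ with $\loss(\Bmc)=\emptyset$ would be such an improvement. Hence $\Rmc$ is a $\Delta$-repair, and it is globally-optimal for $\succ'$.

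$(\Rightarrow)$ Let $\Rmc$ be globally-optimal for a completion $\succ'$. List $\Lits_\Dmc$ in a topological order of $\succ'$, so that (i) holds. Suppose that (ii) fails at $j$. Then $\lambda_j\notin A$ and $L=(A\cap\{\lambda_1,\dots,\lambda_{j-1}\})\cup\{\lambda_j\}$ is satisfiable. We claim that
\[
M=(A\setminus\{\mu\mid\lambda_j\succ'\mu\})\cup\{\lambda_j\}
\]
is satisfiable too. Otherwise it includes a conflict $\Emc$, and $\lambda_j\in\Emc$ because $A$ is satisfiable. Each other $\mu\in\Emc$ lies in $A$ and is a neighbor of $\lambda_j$ with $\lambda_j\not\succ'\mu$. So $\mu\succ'\lambda_j$, and $\mu$ precedes $\lambda_j$. This gives $\Emc\subseteq L$, which is impossible.

Take a consistent candidate repair $\Bmc$ with $M\subseteq\Int(\Bmc)$. It gains $\lambda_j$ and loses only literals $\mu$ with $\lambda_j\succ'\mu$. It is thus a global improvement for $\succ'$, a contradiction.
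\end{proof}

\begin{lemma}\label{lem:stuck}
If some $\Rmc$-sequence is not full and no literal can be appended to it, then $\Rmc$ has a collective improvement with at most $|\Rmc\Delta\Dmc|$ members.
\end{lemma}
\begin{proof}
Let $L$ be the set of listed literals and $N=\Lits_\Dmc\setminus L\neq\emptyset$. Let $\Lambda$ consist of the $\lambda\in N$ for which there is no $\mu\in N$ with $\mu\succ\lambda$. As $\succ$ is acyclic and $N$ is finite, $\Lambda\neq\emptyset$, and
\begin{equation}\label{eq:dom}
\text{for each }\mu\in N\setminus\Lambda\text{ there is }\lambda\in\Lambda\text{ with }\lambda\succ^+\mu.
\end{equation}
Appending $\lambda\in\Lambda$ would respect (i), so it must violate (ii). Hence $\lambda\notin A$, and there is a consistent candidate repair $\Bmc_\lambda$ with $(A\cap L)\cup\{\lambda\}\subseteq\Int(\Bmc_\lambda)$. In particular $\lambda\in\gain(\Bmc_\lambda)$ and $\Bmc_\lambda\neq\Rmc$.

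Let $\fam=\{\Bmc_\lambda\mid\lambda\in\Lambda\}$. A literal $\mu$ lost by a member lies in $A\cap N$, which is disjoint from $\Lambda$. By \eqref{eq:dom}, $\lambda\succ^+\mu$ for some $\lambda\in\Lambda$, and this $\lambda$ is gained by $\Bmc_\lambda$. So $\fam$ is a collective improvement. Finally, $|\fam|\leq|\Lambda|\leq|\Lits_\Dmc\setminus A|=|\Rmc\Delta\Dmc|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:char}]
If $\Rmc\in\mi{CRep}(\pdb)$, it has no collective improvement by Lemmas~\ref{lem:greedy} and~\ref{lem:sound}. Otherwise no $\Rmc$-sequence is full, by Lemma~\ref{lem:greedy}, and Lemma~\ref{lem:stuck} applies to a longest one.
\end{proof}

\section{Proofs for Section \ref{sec:complexity}}

\subsection{Upper Bounds}

\begin{lemma}\label{lem:checking}
For $X\in\{S,P,G,C\}$, X-repair checking is in \conp\ in data complexity and in $\Pi^p_2$ in combined complexity.
\end{lemma}
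\begin{proof}
A candidate repair $\Rmc$ is outside $\mi{XRep}(\pdb)$ iff it is inconsistent or has a witness of the following kind:
\begin{itemize}
\item for $X=S$, a consistent candidate repair $\Bmc\neq\Rmc$ with $\loss(\Bmc)=\emptyset$;
\item for $X=P$ or $X=G$, a Pareto or a global improvement (a witness for $S$ is both);
\item for $X=C$, a collective improvement with at most $|\Rmc\Delta\Dmc|$ members (Theorem~\ref{th:char}).
\end{itemize}
For a candidate repair $\Bmc$, the facts underlying $\gain(\Bmc)$ form the set $(\Rmc\Delta\Dmc)\setminus(\Bmc\Delta\Dmc)$, and those underlying $\loss(\Bmc)$ form the set $(\Bmc\Delta\Dmc)\setminus(\Rmc\Delta\Dmc)$. In a witness, every lost literal occurs in $\succ$. So each database of a witness contains only facts of $\Dmc\cup\Rmc$ and facts mentioned in $\succ$.

Witnesses thus have size polynomial in the input, whatever the arity. All conditions on them other than consistency can be checked in polynomial time. Consistency is in \ptime\ for fixed constraints, and in \conp\ in general. The complement of X-repair checking is therefore in \np\ and in $\Sigma^p_2$, respectively.
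\end{proof}

\begin{lemma}\label{lem:queries}
For bounded arity, X-brave query answering and the complements of X-CQA and X-intersection query answering can be solved in nondeterministic polynomial time with oracles for X-repair checking and query evaluation.
\end{lemma}
\begin{proof}
The set $\Facts_\Dmc$ has polynomial size. For the first two problems, guess a member of $\mi{XRep}(\pdb)$ that satisfies, respectively falsifies, the query. For the third, guess a non-empty list of at most $|\Facts_\Dmc|+1$ members whose intersection falsifies the query. This is sound because conjunctive queries are monotone. It is complete because each fact outside the intersection of all members can be excluded by one member.
\end{proof}

\begin{lemma}\label{lem:tractable}
Fix a set $\Cmc$ of constraints that are all Horn or all linear. Then X-repair checking is in \ptime\ for $X\in\{S,P,C\}$.
\end{lemma}
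\begin{proof}
Ground $\Cmc$ over $\mathsf{dom}(\Dmc)$, and discard the instances with a false inequality or with a body atom outside $\Facts_\Dmc$. This gives a propositional CNF of polynomial size over $\Facts_\Dmc$, whose models are the consistent candidate repairs. Either every clause has at most one positive literal, or every clause has at most one negative literal. Unit clauses have both properties, and Horn and dual Horn satisfiability are in \ptime. So we can decide in polynomial time whether a subset of $\Lits_\Dmc$ is satisfiable.

Given $\Rmc$, first check that it is consistent. It is then a Pareto-optimal $\Delta$-repair iff it has no Pareto improvement, that is, iff $(\Int(\Rmc)\setminus\{\mu\mid\lambda\succ\mu\})\cup\{\lambda\}$ is unsatisfiable for each $\lambda\in\Lits_\Dmc\setminus\Int(\Rmc)$. The same test with an empty priority handles $X=S$.

For $X=C$, start from the empty $\Rmc$-sequence and append literals as long as possible. This takes polynomially many satisfiability tests. If the result is full, $\Rmc$ is completion-optimal by Lemma~\ref{lem:greedy}. If not, it is not completion-optimal by Lemma~\ref{lem:stuck} and Theorem~\ref{th:char}.
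\end{proof}

\subsection{The Basic Construction}

Let $\varphi$ be a non-empty 3CNF whose variables belong to two disjoint finite sets $U$ and $V$. A valuation $\sigma$ of $U$ is \emph{blocking} if none of its extensions to $U\cup V$ satisfies $\varphi$. Deciding whether a blocking valuation exists is $\Sigma^p_2$-complete \citep{Sto76}.

We use the elements of $U\cup V$ as constants, together with $0$, $1$, $o$ and $g$. The propositional literals $v$ and $\neg v$ are identified with the pairs $(v,1)$ and $(v,0)$. A clause is a triple of such literals, with repetitions allowed. The database $\Dmc_\varphi$ consists of
\begin{itemize}
\item $\mi{Cl}(o,\ell_1,\ell_2,\ell_3)$, $K_3(\ell_1,\ell_2,\ell_3)$ and $K_2(\ell_2,\ell_3)$ for each clause $(\ell_1,\ell_2,\ell_3)$ of $\varphi$;
\item $K_1(v,0)$ and $K_1(v,1)$ for each $v\in U\cup V$;
\item $\mi{Sel}(u,0)$ and $\mi{Sel}(u,1)$ for each $u\in U$;
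\item the fact $\gamma=K_1(g,1)$.
\end{itemize}
Let $\omega=\mi{Off}(o)$ and $\Fmc=\Dmc_\varphi\cup\{\omega\}$. We read each fact of $\Dmc_\varphi$ as the disjunction of the propositional literals among its arguments, and regard $\gamma$ as always true. For valuations $\nu$ of $U\cup V$ and $\sigma$ of $U$, define
\begin{align*}
\Bmc_\nu&=\{\alpha\in\Dmc_\varphi\mid\alpha\text{ is true under }\nu\},\\
\Rmc_\sigma&=\{\omega\}\cup\{\mi{Cl}(o,c)\mid c\text{ a clause of }\varphi\}\cup\{\mi{Sel}(u,\sigma(u))\mid u\in U\}.
\end{align*}
Both satisfy $\Cmc_3$. For $\Bmc_\nu$, a true disjunction has a true disjunct, all values agree with $\nu$, and there is no $\mi{Off}$-fact. For $\Rmc_\sigma$, the fact $\omega$ satisfies $\tau_1$, $\sigma$ is a function, and there are no facts over $K_1$, $K_2$ or $K_3$.

\begin{lemma}\label{lem:construction}
The following holds with respect to $\Cmc_3$.
\begin{enumerate}
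\item[(a)] If $\Bmc$ is consistent, then so is $\Bmc\cap\Fmc$.
\item[(b)] If $\Bmc\subseteq\Fmc$ is consistent and $\omega\in\Bmc$, then $\Bmc\subseteq\Rmc_\sigma$ for some $\sigma$.
\item[(c)] If $\Bmc\subseteq\Fmc$ is consistent and $\omega\notin\Bmc$, then $\Bmc\subseteq\Bmc_\nu$ for some $\nu$.
\item[(d)] The $\Delta$-repairs of $\Dmc_\varphi$ are all the $\Bmc_\nu$ and the $\Rmc_\sigma$ for which $\sigma$ is blocking.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Denial constraints are preserved under subsets. An instance of $\tau_1$, $\tau_2$ or $\tau_3$ whose body is in $\Fmc$ has both head atoms in $\Fmc$.

(b) By $\tau_7$ there is no $K_1$-fact in $\Bmc$. By $\tau_3$ and $\tau_2$ there is then no $K_2$- or $K_3$-fact. By $\tau_5$ the $\mi{Sel}$-facts define a partial valuation of $U$, which we extend to $\sigma$.

(c) By $\tau_4$--$\tau_6$, the $\mi{Sel}$-facts and the $K_1$-facts of $\Bmc$ other than $\gamma$ define a partial valuation of $U\cup V$. Extend it to $\nu$. Applying $\tau_3$, $\tau_2$ and $\tau_1$ in turn shows that the $K_2$-, $K_3$- and $\mi{Cl}$-facts of $\Bmc$ are true under $\nu$.

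(d) Since $\Dmc_\varphi\subseteq\Fmc$, we have $\Int(\Bmc)\subseteq\Int(\Bmc\cap\Fmc)$ for every $\Bmc$. Adding facts of $\Dmc_\varphi$ to a database also enlarges $\Int$. By (a)--(c), every satisfiable set is therefore included in some $\Int(\Bmc_\nu)$ or some $\Int(\Rmc_\sigma)$, and it remains to find the maximal ones among these sets.

The sets $\Int(\Bmc_\nu)$ are pairwise incomparable because of their $K_1$-facts. The sets $\Int(\Rmc_\sigma)$ are pairwise incomparable because of their $\mi{Sel}$-facts. We always have $\gamma\in\Int(\Bmc_\nu)\setminus\Int(\Rmc_\sigma)$. Finally, $\Int(\Rmc_\sigma)\subseteq\Int(\Bmc_\nu)$ iff $\Rmc_\sigma\setminus\{\omega\}\subseteq\Bmc_\nu$, which holds iff $\nu$ extends $\sigma$ and satisfies $\varphi$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Membership is given by Lemma~\ref{lem:checking}. For hardness we reduce from unsatisfiability of a 3CNF $\varphi$. Let $V$ be its set of variables and $U=\{u\}$ with $u$ fresh. The database to be repaired is now $\Fmc$, and $\Int$, $\gain$ and $\loss$ refer to it. The candidate is $\Rmc=\Rmc_\sigma$ with $\sigma(u)=1$. Writing $\alpha_b=K_1(u,b)$, the priority is
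\[
\alpha_1\succ\alpha_0,\qquad\alpha_0\succ\omega.
\]
The sets $\{\alpha_1,\alpha_0\}$ and $\{\alpha_0,\omega\}$ violate $\tau_4$ and $\tau_7$ respectively, and each of the three facts is consistent on its own. Both sets are thus conflicts, and $\succ$ is a priority relation.

A consistent candidate repair $\Bmc$ with $\loss(\Bmc)=\emptyset$ satisfies $\Rmc\subseteq\Bmc\subseteq\Fmc$, so it equals $\Rmc$ by Lemma~\ref{lem:construction}(b). Hence $\Rmc$ is a $\Delta$-repair.

Let $\Bmc$ be a global improvement or a member of a collective improvement. It must lose a literal, and $\omega$ is the only literal of $\Int(\Rmc)$ that lies below another. So $\loss(\Bmc)=\{\omega\}$, that is, $\Rmc\setminus\{\omega\}\subseteq\Bmc\subseteq\Fmc\setminus\{\omega\}$. By Lemma~\ref{lem:construction}(c),
\begin{equation}\label{eq:member}
\Bmc\subseteq\Bmc_\nu\text{ for some }\nu\text{ that satisfies }\varphi\text{ and has }\nu(u)=1.
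\end{equation}
A global improvement would have to gain $\alpha_0$, the only literal directly above $\omega$. This is excluded by \eqref{eq:member}, so $\Rmc$ is globally-optimal for every $\varphi$.

If $\varphi$ is unsatisfiable, \eqref{eq:member} also excludes collective improvements. If $\varphi$ is satisfiable, take a satisfying $\nu$ with $\nu(u)=1$. Then $\Bmc_\nu$ loses only $\omega$ and gains $\alpha_1$, and $\alpha_1\succ^+\omega$. So $\{\Bmc_\nu\}$ is a collective improvement. By Theorem~\ref{th:char}, $\Rmc$ is completion-optimal iff $\varphi$ is unsatisfiable.
\end{proof}

In the next two proofs the lower bounds use the empty priority. Members of a collective improvement can then lose nothing, so every $\Delta$-repair is completion-optimal by Theorem~\ref{th:char}, and the four kinds of repair coincide.

\begin{proof}[Proof of Theorem~\ref{th:types}]
Point~1 follows from Lemmas~\ref{lem:tractable} and~\ref{lem:queries}, since a fixed query can be evaluated in polynomial time.

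If the hypothesis of point~1 fails, then $T$ contains a pair with $n\geq2$ and a pair with $p\geq2$. The first admits $\tau_1$--$\tau_3$ and the second admits $\tau_4$--$\tau_7$, so $\Cmc_3\subseteq\UC[T]$. The upper bounds of point~2 follow from Lemmas~\ref{lem:checking} and~\ref{lem:queries}. The lower bounds follow from Lemma~\ref{lem:construction}(d):
\begin{itemize}
\item if $U=\emptyset$, the unique $\Rmc_\sigma$ is a $\Delta$-repair of $\Dmc_\varphi$ iff $\varphi$ is unsatisfiable;
\item the query $\mi{Off}(o)$ holds in some $\Delta$-repair iff there is a blocking valuation;
\item the query $K_1(g,1)$ holds in all $\Delta$-repairs, or equivalently in their intersection, iff there is no blocking valuation.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:combined}]
The upper bounds follow from Lemmas~\ref{lem:checking} and~\ref{lem:queries}, as query evaluation is in \np.

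For the lower bounds, consider $\Phi=\exists U\,\forall V\,\exists W\,\psi$ with $\psi$ a 3CNF and $V\neq\emptyset$. Deciding the truth of $\Phi$ is $\Sigma^p_3$-complete, and $\Pi^p_2$-complete when $U=\emptyset$ \citep{Sto76}. Let $\varphi=\bigwedge_{v\in U\cup V}(v\vee\neg v\vee v)$.

For the $j$th clause of $\psi$, with variables $v_{j1},v_{j2},v_{j3}$, take a fresh constant $e_j$. Let $\Tmc$ consist of the facts $\mi{Sat}(e_j,b_1,b_2,b_3)$ with $b_1,b_2,b_3\in\{0,1\}$ such that, for some $h$, giving the value $b_h$ to $v_{jh}$ makes the $h$th literal of that clause true. With one first-order variable $y_v$ for each $v\in U\cup V\cup W$, define the denial constraint
\[
\delta:\ \bigwedge_{v\in U\cup V}K_1(v,y_v)\ \wedge\ \bigwedge_j\mi{Sat}(e_j,y_{v_{j1}},y_{v_{j2}},y_{v_{j3}})\rightarrow\bot .
\]
We repair $\Dmc_\varphi\cup\Tmc$ under $\Cmc_3\cup\{\delta\}$. The schema is fixed and has maximal arity $7$. As in Lemma~\ref{lem:construction}(a), intersecting with $\Fmc\cup\Tmc$ preserves consistency, so all $\Delta$-repairs are subsets of $\Fmc\cup\Tmc$.

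Each $\Rmc_\sigma\cup\Tmc$ is consistent, since it has no $K_1$-fact. By Lemma~\ref{lem:construction}(b), every $\Delta$-repair that contains $\omega$ is of this form, and so omits $\gamma$. Every $\Delta$-repair without $\omega$ contains $\gamma$, since adding $\gamma$ to it violates no constraint.

We claim that $\Rmc_\sigma\cup\Tmc$ is a $\Delta$-repair iff $\forall V\exists W\psi$ is true under $\sigma$.
\begin{itemize}
\item Suppose that some extension $\nu$ of $\sigma$ to $U\cup V$ cannot be extended to a model of $\psi$. Then $\Bmc_\nu\cup\Tmc$ satisfies $\delta$ and is consistent. As $\nu$ satisfies $\varphi$, we have $\Int(\Rmc_\sigma\cup\Tmc)\subsetneq\Int(\Bmc_\nu\cup\Tmc)$, so $\Rmc_\sigma\cup\Tmc$ is not a $\Delta$-repair.
\item Conversely, suppose that $\Int(\Rmc_\sigma\cup\Tmc)\subsetneq\Int(\Bmc)$ for a $\Delta$-repair $\Bmc$. Then $\Bmc$ is not of the form $\Rmc_{\sigma'}\cup\Tmc$, so $\omega\notin\Bmc$. It contains $\Tmc$, all $\mi{Cl}$-facts and the $\mi{Sel}$-facts of $\sigma$. By Lemma~\ref{lem:construction}(c), $\Bmc\setminus\Tmc\subseteq\Bmc_\nu$ for some $\nu$, which extends $\sigma$. By $\tau_1$--$\tau_3$, the clause $v\vee\neg v\vee v$ forces $K_1(v,\nu(v))\in\Bmc$ for each $v\in U\cup V$. Since $\Bmc$ satisfies $\delta$, no extension of $\nu$ satisfies $\psi$.
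\end{itemize}
With $U=\emptyset$, the claim gives $\Pi^p_2$-hardness of repair checking. In general, $\Phi$ is true iff some $\Delta$-repair contains $\omega$, iff some $\Delta$-repair omits $\gamma$. This gives the three lower bounds for query answering.
\end{proof}

\section{Proofs for Section \ref{sec:validation}}

We return to $\Dmc_\varphi$ and $\Cmc_3$, and first put $\varphi$ in a normal form. Add to $V$ a fresh variable $z$ and a fresh variable $w_c$ for each clause $c=\ell_1\vee\ell_2\vee\ell_3$. Replace $c$ by $\ell_1\vee\ell_2\vee w_c$ and $\neg w_c\vee\ell_3\vee\neg z$, and add the clause $c_0=z\vee z\vee z$. The blocking valuations are unchanged. Moreover, every valuation of $U$ now has an extension that satisfies all clauses except $c_0$: set $z=0$ and every $w_c=1$. Let $\kappa=\mi{Cl}(o,c_0)$.

We will use the fact that a literal $\lambda$ true in all $\Delta$-repairs is in no conflict. Indeed, if $\lambda$ were in a conflict $\Emc$, then $\Emc\setminus\{\lambda\}$ would be true in some $\Delta$-repair, and so would $\Emc$.

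\begin{lemma}\label{lem:neighbors}
For $\varphi$ in this normal form, $\gamma$ and $\kappa$ are neighbors in $\Dmc_\varphi$ iff there is a blocking valuation.
\end{lemma}
\begin{proof}
If there is none, then $\gamma$ is in every $\Delta$-repair by Lemma~\ref{lem:construction}(d), hence in no conflict.

If $\sigma$ is blocking, then $\Int(\Rmc_\sigma)$ is a maximal satisfiable set that omits $\gamma$. So $\Int(\Rmc_\sigma)\cup\{\gamma\}$ includes a conflict $\Emc$ with $\gamma\in\Emc$. Let $\nu$ extend $\sigma$ and satisfy all clauses except $c_0$. Then $(\Int(\Rmc_\sigma)\cup\{\gamma\})\setminus\{\kappa\}\subseteq\Int(\Bmc_\nu)$, so $\kappa\in\Emc$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:validation}]
\emph{Upper bounds.} To show that two literals are neighbors, guess a set $\Emc$ that contains both. Then check with an \np\ oracle that $\Emc$ is unsatisfiable and that $\Emc\setminus\{\lambda\}$ is satisfiable for each $\lambda\in\Emc$. Doing so for all pairs of $\rhd$, and then applying Lemma~\ref{lem:checking}, places both problems of point~1 in $\Sigma^p_2$.

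For point~2, note that a collective improvement for a subrelation of $\succ$ is also one for $\succ$. By Theorem~\ref{th:char}, $\Rmc\notin\mi{CRep}(\pdb)$ iff $\Rmc$ is inconsistent, or some subrelation of $\rhd$ relates only neighbors and admits a collective improvement with at most $|\Rmc\Delta\Dmc|$ members. We can guess the subrelation, a conflict for each of its pairs, and the improvement. So the complement of the problem is in $\Sigma^p_2$.

\smallskip
\emph{Lower bound for point 1.} Take $\Dmc_\varphi$, $\Cmc_3$ and the single pair $\gamma\rhd\kappa$. By Lemma~\ref{lem:neighbors}, this is a priority relation iff there is a blocking valuation. For the second problem, let $\Rmc=\Bmc_\nu$ for an arbitrary $\nu$. This is a $\Delta$-repair that contains $\gamma$. Since $\gamma$ cannot be gained, no loss can be paid for, and there is no collective improvement. Hence $\Rmc$ is optimal in all three senses whenever $\rhd$ is a priority relation.

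\smallskip
\emph{Lower bound for point 2.} Extend $\Cmc_3$ with a unary predicate $H$ and the constraints
\[
H(w)\wedge\mi{Cl}(w,\mathbf u_1,\mathbf u_2,\mathbf u_3)\rightarrow\bot,\qquad H(w)\wedge K_1(x,y)\rightarrow\bot .
\]
Let $\eta=H(o)$, $\bar\gamma=K_1(g,0)$ and $\Dmc=\Dmc_\varphi\cup\{\eta,\bar\gamma\}$. Let $\rhd$ consist of the three pairs
\[
\gamma\rhd\kappa,\qquad\kappa\rhd\eta,\qquad\eta\rhd\bar\gamma .
\]
The sets $\{\kappa,\eta\}$ and $\{\eta,\bar\gamma\}$ are conflicts, so the last two pairs belong to $\succ$.

We check that Lemma~\ref{lem:neighbors} remains true for $\Dmc$. Let $L_0=\Lits_{\Dmc_\varphi}\setminus\{\neg\bar\gamma\}$, taken over the old schema. Since $H$ can be left empty, a subset of $L_0$ is satisfiable for the new constraints iff it is for $\Cmc_3$. Every old conflict lies in $L_0$, as $\neg\bar\gamma$ holds in all $\Delta$-repairs of $\Dmc_\varphi$. A new conflict that contains $\gamma$ and $\kappa$ also lies in $L_0$. It contains neither $\bar\gamma$ nor $\eta$, because each is unsatisfiable together with $\gamma$. It contains no negated $H$-fact, because deleting an $H$-fact preserves consistency. So $\gamma\succ\kappa$ iff there is a blocking valuation.

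Choose $\nu$ with $\nu(z)=1$ and let $\Rmc=(\Bmc_\nu\setminus\{\gamma\})\cup\{\bar\gamma\}$. This database is consistent and contains $\kappa$. To see that it is a $\Delta$-repair of $\Dmc$, let $\Bmc$ be consistent with $\Rmc\subseteq\Bmc\subseteq\Dmc$. As $\bar\gamma\in\Bmc$, neither $\gamma$ nor $\eta$ is in $\Bmc$. By Lemma~\ref{lem:construction}(a) and (c), $\Bmc\setminus\{\bar\gamma\}=\Bmc\cap\Fmc$ is included in some $\Bmc_{\nu'}$. The $K_1$-facts of $\Rmc$ force $\nu'=\nu$, so $\Bmc=\Rmc$.

If $\gamma\succ\kappa$, then $\gamma\succ^+\bar\gamma$. The database $\Bmc_\nu$ gains $\gamma$ and loses only $\bar\gamma$, so $\{\Bmc_\nu\}$ is a collective improvement.

If $\gamma\not\succ\kappa$, then $\bar\gamma$ is the only literal of $\Int(\Rmc)$ that lies below another. Every member of a collective improvement would thus lose exactly $\bar\gamma$. Since $\kappa\in\Int(\Rmc)$ cannot be gained, some member would gain $\eta$. That member would also keep $\kappa$, and hence be inconsistent.

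By Theorem~\ref{th:char}, $\Rmc\in\mi{CRep}(\pdb)$ iff there is no blocking valuation, which proves $\Pi^p_2$-hardness.
\end{proof}

\end{document}
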